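# Causal Effect Identification from Experiments in a Sub-Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** The s-ID problem asks for a causal effect in a sub-population, given observational data from that sub-population. We ask what can be identified when experiments are also recorded through the same biased sampler. Our answer is a polynomial-time criterion that combines a linear span condition with a relative version of the s-Hedge. It is sufficient in every graph. It is necessary, for any collection of experiments, whenever no c-component contains two ancestors of the selection variable. The resulting formulas contain roots. We prove that roots are unavoidable, so do-calculus is incomplete for this problem even without latent variables. With one bidirected edge between two ancestors of the selection variable, an identifiable effect may have no formula in radicals at all.

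## 1 Introduction

Selection bias affects experiments as well as observational studies. A clinic that randomizes a treatment still records only the patients who remain in its care, and the treatment may influence who remains.

**Experiments in a Sub-Population.** Let $V$ be the observed variables, and let $S=1$ indicate membership in the sub-population. Abouei, Mokhtarian, Kiyavash, and Grossglauser [AMKG24] study when $P_X(Y\mid S=1)$ can be computed from $P(V\mid S=1)$ in the presence of latent variables. In their work, the output of the biased sampler after an intervention is always the target. We also allow it as an input, and ask which experiments in a sub-population determine which others. We call this problem s-gID.

| Problem | Input | Target |
|---|---|---|
| ID | $P(V)$ | $P_X(Y)$ |
| gID | $P_I(V\setminus I)$ for several sets $I$ | $P_X(Y)$ |
| s-ID | $P(V\mid S=1)$ | $P_X(Y\mid S=1)$ |
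| s-gID | $P_I(V\setminus I\mid S=1)$ for several sets $I$ | $P_X(Y\mid S=1)$ |

**Related Work.** ID [SP06] and gID [LCB19, KMEK22] have complete algorithms based on do-calculus. For s-ID, [AMK24] gives a complete criterion without latent variables, and [AMKG24] gives a sound algorithm with them. Chen and Mooij [CM26] characterize the effects identifiable under selection throughout the class of graphs represented by a partial ancestral graph. Carey et al. [CAWE25] use selected experiments to distinguish between graphs. The search procedure of [THK21] accepts our inputs, but it is confined to do-calculus.

Three works come closest to our algebraic results.

- Bravo-Hermsdorff et al. [BWY+23] combine experiments in factor models through products of powers, with exponents given by a linear system. We apply this idea at each vertex separately. Their necessity result concerns formulas of that form, whereas ours concerns identification by any means.
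- Evans and Didelez [ED15] recover distributions from selected data by solving polynomial equations, for generic distributions on fixed domains. We require identification in every positive model.
- Kivva, Novik, and Kiyavash [KNK26] prove that do-calculus is incomplete when the inputs record different variables. Their example is solved by a linear system, so rational data give a rational answer. They mention the Abel–Ruffini theorem as an analogy. In our problem it is an actual obstruction, although every variable is recorded.

**s-gID Is Not gID.** An unbiased experiment reveals the factor of each c-component separately. A selected experiment may reveal only the product of the factors upstream of $S$, up to an unknown normalization. Several such products must then be combined to isolate the one we need.

**Example 1.** The severity $Z$ of a disease influences three prescriptions $X_1,X_2,X_3$, whose side effects determine whether a patient stays at the clinic. The graph has edges $Z\to X_i\to S$, and the outcome $Y$ is a child of $Z,X_1,X_2,X_3$. The clinic has an observational registry and, for each pair of drugs, a trial that assigns that pair. Write $P^s$ for probabilities given $S=1$. As functions of $z$,

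$$P^s(z\mid x)\propto P(z)\prod_iP(x_i\mid z),\qquad P^s_{x_2,x_3}(z\mid x_1)\propto P(z)P(x_1\mid z),$$

and likewise for the other two trials. The effect of assigning all three drugs is therefore $P^s_x(y)=\sum_zP(z)P^s(y\mid x,z)$, where

$$P(z)\propto\sqrt{\frac{P^s_{x_2,x_3}(z\mid x_1)\,P^s_{x_1,x_3}(z\mid x_2)\,P^s_{x_1,x_2}(z\mid x_3)}{P^s(z\mid x)}}.$$

We will show that no rational formula computes this effect.

We make the following contributions.

- We give a polynomial-time criterion for s-gID. It is sound in all graphs, and complete when no c-component contains two ancestors of $S$, counting $S$ itself (Theorem 5.1). On this class, it proves the completeness conjecture of [AMKG24] as a special case (Corollary 5.2).
- Without latent variables, $O(d+\log n)$ random experiments identify all effects in the sub-population, where $n$ counts the ancestors of $S$ and $d$ bounds their out-degrees. This order is optimal in the worst case (Theorem 5.3).
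- We show that roots of every order are needed within the class, and that radicals do not suffice outside it (Theorems 6.1 and 6.2).

**Organization.** Sections 2 and 3 fix notation and recall the known result on s-ID. Section 4 introduces the new notions, and Section 5 states the criterion and its consequences. Section 6 concerns radicals. Proofs are in the appendix.

## 2 Preliminaries

**Graphs.** Throughout, $\mathcal G$ is an acyclic directed mixed graph over $V\cup\{S\}$ in which $S$ has no children. We write $\mathcal G[A]$ for the subgraph induced by $A$, and $\mathrm{Anc}_A(B)$ for the ancestors of $B$ in $\mathcal G[A]$, including $B$. The *c-components* of $A$ are its connected components under bidirected edges. A set with exactly one c-component is *c-connected*. Let

$$T=\mathrm{Anc}_{V\cup\{S\}}(S),\qquad V_{\rm as}=T\setminus\{S\},\qquad V_{\rm ns}=V\setminus T.$$

**Models.** A model is a structural causal model compatible with $\mathcal G$, and its mechanisms may ignore some of their arguments. Observed variables have finite domains, which the graph does not prescribe. A model is *positive* if $P(V,S=1)>0$ everywhere.

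**Factors.** For $A\subseteq V\cup\{S\}$, let $Q[A]=P_{V\setminus A}(A)$, evaluated at $S=1$ when $S\in A$. This is a function of the values of $A\cup\mathrm{Pa}(A)$. In a positive model it is positive, because $Q[A]\ge P(V,S=1)$. We use two facts from [TP03].

- **(Q1)** If $A'=\mathrm{Anc}_A(A')$ and $S\notin A\setminus A'$, then $Q[A']=\sum_{A\setminus A'}Q[A]$.
- **(Q2)** $Q[A]$ is the product of $Q[C]$ over the c-components $C$ of $A$. If $v_1,v_2,\dots$ is a topological order of $\mathcal G[A]$ and $A^{(i)}=\{v_1,\dots,v_i\}$, then $Q[C]=\prod_{v_i\in C}Q[A^{(i)}]/Q[A^{(i-1)}]$.

We also define

$$P^s[A]=\frac{Q[A]}{\sum_{A\setminus\{S\}}Q[A]},\qquad R[A]=\frac{Q[A]}{Q[A\cap T]}=\frac{P^s[A]}{\sum_{A\setminus T}P^s[A]}.\tag{1}$$

The last equality follows from (Q1). The factor $Q^s[H]$ of [AMKG24] is $R[H\cup T]$. For two positive models,

$$P_1^s[A]=P_2^s[A]\iff Q_2[A]/Q_1[A]\text{ does not depend on the variables in }A.\tag{2}$$

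**Experiments.** We represent an experiment on $I\subseteq V$ by its free set $A=(V\setminus I)\cup\{S\}$. It reveals $P_I(V\setminus I\mid S=1)=P^s[A]$ for all values of $I$. It does not reveal the selection rate. A *design* $\mathcal A$ is a nonempty family of such sets, and need not contain the observational set $V\cup\{S\}$.

## 3 Review of s-ID and s-Hedges

The *s-components* of $H\subseteq V_{\rm ns}$ are the nonempty intersections of $H$ with the c-components of $H\cup T$. Suppose $C$ has one s-component. An *s-Hedge* for $C$ is a set $H$ with $C\subsetneq H\subseteq V_{\rm ns}$ that has one s-component and satisfies $H=\mathrm{Anc}_H(C)$.

Fix disjoint $X,Y\subseteq V$ with $Y\neq\emptyset$. The subscripts as and ns denote intersection with $V_{\rm as}$ and $V_{\rm ns}$. In the next theorem, an underline deletes outgoing directed edges, and an overline deletes edges with an arrowhead at the set.

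**Theorem 3.1** ([AMKG24, Theorem 5.1]). *If $P^s_X(Y)$ is identifiable from $P^s(V)$, then the following m-separation holds:*

$$(X_{\rm as}\perp Y\mid X_{\rm ns},S)\quad\text{in }\mathcal G_{\underline{X_{\rm as}}\,\overline{X_{\rm ns}}}.\tag{3}$$

*The effect is identifiable if (3) holds and no s-component of $\mathrm{Anc}_{V_{\rm ns}\setminus X}(Y_{\rm ns})$ has an s-Hedge.*

The algorithm of [AMKG24] succeeds under this sufficient condition, and its authors conjecture that it is complete.

## 4 s-gID, Resolved Vertices, and L-Hedge

**Definition 4.1 (s-gID).** The effect $P^s_X(Y)$ is *s-gID* from $\mathcal A$ if any two positive models that agree on $P^s[A]$ for all $A\in\mathcal A$ also agree on $P^s_X(Y)$.

An s-Hedge treats every ancestor of $S$ as a variable that cannot be summed out. Experiments can remove this restriction for some ancestors. To find them, we record which factors involve a given vertex in each experiment.

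**Definition 4.2 (Signature).** Take a vector space over $\mathbb Q$ with a basis vector $e_B$ for each c-connected $B\subseteq T$, and write $e_v=e_{\{v\}}$. For a set $A$ and a vertex $u\in A\cap V_{\rm as}$, the *signature* of $A$ at $u$ is

$$b_u(A)=\sum\{e_B:\ B\text{ is a c-component of }A\cap T,\ u\in B\cup\mathrm{Pa}(B)\}.$$

**Definition 4.3 (Resolved vertex).** Visit the vertices $u\in V_{\rm as}$ in reverse topological order, and set

$$\mathcal W_u=\operatorname{span}\big(\{b_u(A):u\in A\in\mathcal A\}\cup\{e_v:v\text{ is a resolved child of }u\}\big).$$

The vertex $u$ is *resolved* if $e_u\in\mathcal W_u$ and no bidirected edge joins $u$ to another vertex of $T$. Let $L$ consist of $S$ and the unresolved vertices of $V_{\rm as}$.

**Definition 4.4 (L-Hedge).** Let $C$ be c-connected. A c-connected set $H\supsetneq C$ is an *L-Hedge* for $C$ if $H=\mathrm{Anc}_H\big(C\cup(H\cap L)\big)$.

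Call a function *expressible* if one formula in the data gives it in every positive model. The formula may use evaluation, sums, products, quotients, and rational powers. Fix a reference value for each variable. For a positive function $f$, let $\Delta_uf$ be $f$ divided by $f$ with $u$ set to its reference value.

**Lemma 4.5.** *If $\sum_Bc_Be_B\in\mathcal W_u$, then $\prod_B(\Delta_uQ[B])^{c_B}$ is expressible. If $u$ is resolved, then $Q[u]$ is expressible.*

**Lemma 4.6.** *Let $C$ be c-connected, with $C\subseteq A\in\mathcal A$. Start from $H=A$ and apply the following operations until neither changes $H$:*

1. *Replace $H$ by its c-component containing $C$.*
2. *Replace $H$ by $\mathrm{Anc}_H\big(C\cup(H\cap L)\big)$.*

*The process ends at $C$ if and only if $A$ contains no L-Hedge for $C$. In that case, $R[C]$ is expressible.*

**Example 2.** In Example 1, the four signatures at $Z$ are $e_Z+e_{X_i}$ for $i=1,2,3$, and $e_Z+e_{X_1}+e_{X_2}+e_{X_3}$. The sum of the first three minus the fourth is $2e_Z$. Hence $Z$ is resolved, and the coefficient 2 accounts for the square root.

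## 5 Main Results

Call $\mathcal G$ *s-simple* if none of its c-components contains two vertices of $T$. This class includes all graphs without latent variables, and all graphs in which $S$ is isolated. It allows arbitrary confounding within $V_{\rm ns}\cup\{S\}$ when $V_{\rm as}$ has no bidirected edges. It also includes the graphs of Example 1, Example 10, and Appendix A of [AMKG24].

Let $D^+=\mathrm{Anc}_{(V\cup\{S\})\setminus X}(Y\cup\{S\})$. Let $D$ be the union of the connected components of $\mathcal G[D^+]$, using edges of both kinds, that meet $Y$.

**Theorem 5.1.** *Consider the following conditions.*

- **(a)** *For every $u\in D\cap V_{\rm as}$, we have $b_u(D)\in\mathcal W_u$.*
- **(b)** *For every c-component $C\not\subseteq T$ of $D$, some $A\in\mathcal A$ contains $C$ and contains no L-Hedge for $C$.*

*In every graph, these conditions imply that $P^s_X(Y)$ is expressible, and hence s-gID from $\mathcal A$. In an s-simple graph, $P^s_X(Y)$ is s-gID from $\mathcal A$ if and only if they hold.*

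**Algorithm 1: Computing $P^s_X(Y)$ from a design.**

1. Compute the spaces $\mathcal W_u$ and the set $L$. Obtain $Q[u]$ for each resolved $u$ from Lemma 4.5.
2. Return Fail if (a) fails. Otherwise, list $D\cap V_{\rm as}$ as $u_1,\dots,u_r$, and obtain each $\Delta_{u_j}Q[D\cap T]$ from Lemma 4.5.
3. For each c-component $C\not\subseteq T$ of $D$, run the process of Lemma 4.6 from every $A\in\mathcal A$ containing $C$. Return Fail if no run ends at $C$. Otherwise, obtain $R[C]$.
4. Return the $Y$-marginal of the distribution on $D\setminus\{S\}$ proportional to

$$\prod_{j=1}^r\big(\Delta_{u_j}Q[D\cap T]\big)\Big|_{u_1,\dots,u_{j-1}\text{ at reference}}\ \cdot\ \prod_CR[C].\tag{4}$$

Only polynomially many basis vectors occur, so the span tests are Gaussian eliminations of polynomial size. Each run in step 3 removes at most $|V|+1$ vertices. Thus the algorithm builds its formula, with shared subexpressions, in time polynomial in $|V|$ and $|\mathcal A|$.

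**Example 3.** Add to Example 1 the edges $M_1\to M_2\to M_3$, $M_1\leftrightarrow M_3$, and $M_1\leftrightarrow Z\leftrightarrow M_2$. The graph is still s-simple. For the effect $P^s_{M_2}(M_3)$ we have $D=\{M_3\}$. The only candidate L-Hedge is $\{Z,M_1,M_2,M_3\}$, and it is one exactly when $Z\in L$.

With the registry alone, $Z\in L$ and the effect is not identifiable. The three trials resolve $Z$ and so identify the effect, although none of them intervenes on this c-component or its ancestors.

When $S$ is isolated, Theorem 5.1 reduces to the gID criterion of [LCB19, KMEK22]. The observational case is as follows.

**Corollary 5.2.** *For $\mathcal A=\{V\cup\{S\}\}$ and any graph, (a) and (b) together are equivalent to the sufficient condition of Theorem 3.1. Hence the algorithm of [AMKG24] is complete on s-simple graphs.*

Without selection or latent variables, observational data identify every effect. The next result bounds the number of experiments that selection makes necessary.

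**Theorem 5.3.** *Suppose $\mathcal G$ has no bidirected edges, $n=|V_{\rm as}|\ge1$, and every vertex has at most $d$ children in $T$. Let $0<\delta<1$, and perform*

$$m\ge\max\{8(d+1),\ 32\ln(n/\delta)\}$$

*experiments on independent, uniformly random subsets of $V_{\rm as}$. With probability at least $1-\delta$, all effects $P^s_X(Y)$ are s-gID. Conversely, to identify all effects, some such graphs require $d+1$ experiments, and some with $d=2$ require $\frac12\log_2n$.*

## 6 Radicals in Identification Formulas

A model has *rational data* if every entry of $P^s[A]$ is rational for every $A\in\mathcal A$.

**Theorem 6.1.** *For every $k\ge2$, there are a graph without bidirected edges, a design, and an s-gID effect with the following property. In some positive model with binary variables and rational data, a value of the effect generates the field $\mathbb Q(2^{1/k})$.*

A derivation by do-calculus and the rules of probability yields an expression in the four arithmetic operations, as formalized in [KNK26]. Such an expression maps rational data to a rational number. Therefore do-calculus is incomplete for s-gID. It remains incomplete if we also allow case distinctions and Gaussian elimination on the data.

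By Theorem 5.1, roots are the only additional operation needed in s-simple graphs. One bidirected edge can make them insufficient.

**Theorem 6.2.** *Let $\mathcal G$ have the edges $Z_1\leftrightarrow Z_2$ and $Z_i\to X_i\to S$ for $i=1,2$, and let $Y$ be a child of $Z_1,Z_2,X_1,X_2$. Take the experiments on $\emptyset$, $\{Z_2,X_1\}$, and $\{Z_1,X_2\}$.*

1. *The effect $P^s_{X_1,X_2}(Y)$ is s-gID.*
2. *Every totally real number field is generated by a value of this effect in some positive model with rational data.*
3. *If $Z_2$ and $X_2$ take five values and the other variables are binary, no formula in radicals with rational constants computes the effect.*

Thus the conditions of Theorem 5.1 are not necessary in all graphs. More generally, no algorithm that outputs formulas in radicals is complete for s-gID in all graphs.

## 7 Conclusion

We characterized the effects that experiments in a sub-population determine, for every design and every s-simple graph. Linear algebra decides which ancestors of the selection variable can be resolved, and s-Hedges relative to the unresolved ones account for the latent variables. Outside this class, we proved only sufficiency, and we make no claim about the conjecture of [AMKG24]. Theorem 6.2 shows that a general solution of s-gID would need an operation beyond radicals, such as matrix scaling.

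## References

- [AMK24] A. M. Abouei, E. Mokhtarian, N. Kiyavash. s-ID: Causal effect identification in a sub-population. *AAAI*, 2024.
- [AMKG24] A. M. Abouei, E. Mokhtarian, N. Kiyavash, M. Grossglauser. Causal effect identification in a sub-population with latent variables. *NeurIPS*, 2024.
- [Bro64] D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*, 1964.
- [BWY+23] G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler, R. Silva. Intervention generalization: A view from factor graph models. *NeurIPS*, 2023.
- [CAWE25] R. Carey, M. M. Ansanelli, E. Wolfe, R. J. Evans. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.
- [CM26] L. Chen, J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
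- [ED15] R. J. Evans, V. Didelez. Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*, 2015.
- [Eva18] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.
- [KMEK22] Y. Kivva, E. Mokhtarian, J. Etesami, N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.
- [KNK26] Y. Kivva, A. Novik, N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.
- [LCB19] S. Lee, J. D. Correa, E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
- [RW24] E. Rowland, J. Wu. The entries of the Sinkhorn limit of an $m\times n$ matrix. arXiv preprint, 2024.
- [Sin67] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 1967.
- [SP06] I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
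- [THK21] S. Tikka, A. Hyttinen, J. Karvanen. Causal effect identification from multiple incomplete data sources: A general search-based approach. *Journal of Statistical Software*, 2021.
- [TP03] J. Tian, J. Pearl. On the identification of causal effects. Technical report, UCLA, 2003.

# Appendix

## A Technical Preliminaries

Put $E=\mathrm{Anc}_D(Y)$. When $S\in D$, also put $F=\mathrm{Anc}_D(S)$.

**Lemma A.1.** *We have $\mathrm{Pa}(D)\subseteq D\cup X$ and $P^s_X(D\setminus\{S\})=P^s[D]$. If $S\notin D$, then $D=E$. If $S\in D$, then $D=E\cup F$, and $E$ and $F$ either intersect or are joined by a bidirected edge.*

*Proof.* A parent of $D$ outside $X$ lies in $D^+$ and is adjacent to $D$, so it lies in $D$. By (Q1) and (Q2), $P^s_X(D^+\setminus\{S\})$ is proportional to $Q[D]\,Q[D^+\setminus D]$. Neither factor involves the vertices of the other set, which gives the stated marginal.

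Every vertex of $D$ has a directed path within $D$ to $Y$ or to $S$. This gives the two descriptions of $D$. If $S\in D$, its connected component meets both $E$ and $F$. If these sets are disjoint, an edge therefore joins them. That edge cannot be directed, since both sets are ancestral in $\mathcal G[D]$. ∎

**Lemma A.2.** *If two positive models agree on $\mathcal A$ but differ in $P^s[D]$, then $P^s_X(Y)$ is not s-gID from $\mathcal A$.*

*Proof.* Fix $x$ and $d^*$ such that the distributions $p_i$ of $D\setminus\{S\}$ under $do(x)$, given $S=1$, satisfy $p_1(d^*)\ne p_2(d^*)$. We extend both models in the same way.

If $S\in D$, attach a new exogenous fair bit $\xi$ to a vertex of $E\cap F$, or to both ends of a bidirected edge between $E$ and $F$. Lemma A.1 makes this possible.

Give each $v\in D\setminus\{S\}$ a second coordinate, its *record*. The record lists the original values of $\mathrm{Anc}_D(v)$, and also $\xi$ if $\xi$ is attached to one of these vertices. It is assembled from the original value of $v$, the records of its parents in $D$, and $\xi$ if attached to $v$. Conflicting records are handled by a fixed rule.

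If $S\in D$, replace $S$ by $S\tilde S$. Here $\tilde S=1$ exactly when $\xi=0$ or the values of $F\setminus\{S\}$ agree with $d^*$. This can be read from the records of the parents of $S$, and from $\xi$ if attached to $S$.

Finally, let each new mechanism independently output a uniformly random value with probability $\varepsilon$. The new $Q[A]$ is the old one multiplied by the average over $\xi$ of the product of the new kernels at vertices of $A$. This multiplier is the same in both models and is positive for $\varepsilon>0$. The extended models are therefore positive, and they agree on $\mathcal A$ by (2).

At $\varepsilon=0$, the extended $Y$ reveals the original values of $E$, and it reveals $\xi$ when $S\in D$. If $S\notin D$, then $D=E$, so its distribution determines $p_i(d^*)$. If $S\in D$, then in extended model $i$,

$$\frac{P^s_x(\xi=1,\ E=d^*_E)}{P^s_x(\xi=0)}=p_i(d^*).$$

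Thus the two effects differ at $\varepsilon=0$. The selection probabilities under $do(x)$ are positive there, so by continuity the effects also differ for small $\varepsilon>0$. ∎

In the next lemma and in the proof of Theorem 5.1, each vertex $v$ takes a value $\sigma_v\in\{-1,+1\}$. Selection corresponds to $\sigma_S=+1$.

**Lemma A.3.** *Let $\mathcal G$ be s-simple. There are positive kernels $\theta^1_v,\theta^2_v$ for $\sigma_v$ given $\sigma_{\mathrm{Pa}(v)}$, for $v\in T$, such that the ratios $\rho_A=\prod_{v\in A\cap T}\theta^2_v/\theta^1_v$, taken at $\sigma_S=+1$, satisfy the following.*

1. *For $A\in\mathcal A$, $\rho_A$ does not depend on the variables in $A$.*
2. *$\rho_D$ depends on every $u\in D\cap V_{\rm as}$ with $b_u(D)\notin\mathcal W_u$.*
3. *For $v\in L$, the two kernels differ at every value of the parents.*

*Proof.* All c-connected subsets of $T$ are singletons. Let $N_u$ consist of $u$ and its children in $T$. Then $b_u(A)=\sum_{v\in A\cap N_u}e_v$, and $u$ is resolved exactly when $e_u\in\mathcal W_u$.

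For each $u\in V_{\rm as}$, choose $a^u\in\mathbb Q^{N_u}$ orthogonal to $\mathcal W_u$. Require $a^u_u\ne0$ if $u\in L$. Require also $\langle a^u,b_u(D)\rangle\ne0$ if $u\in D$ and $b_u(D)\notin\mathcal W_u$. Both requirements can be met, since a vector space is not the union of two proper subspaces.

Rescale the vectors in topological order so that

$$|a^v_v|>\sum_{u\in\mathrm{Pa}(v)}|a^u_v|\qquad\text{for all }v\in L\setminus\{S\}.$$

For $v\in T$, set $\ell_v=\sum_{u\in V_{\rm as}:\,v\in N_u}a^u_v\sigma_u$. We choose the kernels in three cases.

- If $v$ is resolved, then $e_v\in\mathcal W_u$ whenever $v\in N_u$, so $\ell_v=0$. Take both kernels uniform.
- If $v\in L\setminus\{S\}$, then for each value of the parents, $e^{\ell_v}$ is above 1 at one value of $\sigma_v$ and below 1 at the other. Some positive kernel $\theta^1_v$ therefore gives $e^{\ell_v}$ mean 1. Put $\theta^2_v=\theta^1_ve^{\ell_v}$.
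- For $S$, put $\theta^1_S(+1)=1/2$ and $\theta^2_S(+1)=ce^{\ell_S}$. Choose $c>0$ so that the latter is always below $1/2$.

Property 3 holds by construction. Moreover,

$$\log\rho_A=\text{const}+\sum_{u\in V_{\rm as}}\sigma_u\sum_{v\in A\cap N_u}a^u_v.$$

For $u\in A$, the coefficient of $\sigma_u$ is $\langle a^u,b_u(A)\rangle$. Properties 1 and 2 follow. ∎

## B Proofs of Main Results

### Proof of Lemma 4.5

We use induction in reverse topological order. Let $u\in A\in\mathcal A$. By (Q1), $\sum_{A\setminus T}P^s[A]$ equals $Q[A\cap T]$ divided by a function that does not depend on $u$. By (Q2),

$$\Delta_u\sum_{A\setminus T}P^s[A]=\prod_B\Delta_uQ[B],$$

where $B$ ranges over the c-components of $A\cap T$. Factors with $u\notin B\cup\mathrm{Pa}(B)$ equal 1. This proves the first claim for the generator $b_u(A)$.

For a resolved child $v$, the claim for $e_v$ holds by induction. Products of rational powers extend it to all of $\mathcal W_u$. If $u$ is resolved, then $\Delta_uQ[u]$ is expressible, and normalizing it over the values of $u$ gives $Q[u]$. ∎

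### Proof of Lemma 4.6

Both operations preserve $C$ and every L-Hedge for $C$ contained in $H$. A set fixed by both is either $C$ or an L-Hedge. This proves the first claim.

By (1), $R[A]$ is expressible. It remains to show that each operation $H\mapsto H'$ preserves expressibility of $R$.

*Operation 1.* This is the decomposition argument of [AMKG24]. Order $H$ topologically with $H\cap T$ first. The set $H'\cap T$ is a union of c-components of $H\cap T$. Apply (Q2) to $H$ and to $H\cap T$, and divide. The factors indexed by $H'\cap T$ cancel, leaving

$$R[H']=\prod_{v_i\in H'\setminus T}\frac{R[H^{(i)}]}{R[H^{(i-1)}]}.$$

Every prefix here contains $H\cap T$. By (Q1), its $R$-factor is a marginal of $R[H]$.

*Operation 2.* All vertices of $J=(H\setminus H')\cap T$ are resolved. In particular, $S\notin J$, and each vertex of $J$ is a c-component of $H\cap T$. Thus

$$Q[H\cap T]=Q[H'\cap T]\prod_{v\in J}Q[v].$$

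Since $H'$ is ancestral in $\mathcal G[H]$, the factor $Q[H'\cap T]$ does not depend on $H\setminus H'$. Now (Q1) gives

$$R[H']=\sum_{H\setminus H'}R[H]\prod_{v\in J}Q[v],$$

which is expressible by Lemma 4.5. ∎

### Proof of Theorem 5.1

**Sufficiency.** By (a) and Lemma 4.5, each $\Delta_{u_j}Q[D\cap T]$ is expressible. The first product in (4) telescopes, as in Brook's lemma [Bro64]. It equals $Q[D\cap T]$ divided by its value with all $u_j$ at reference. That divisor depends only on $X$.

By (b) and Lemma 4.6, the second product is expressible. It equals $R[D]$ by (Q2), because $R[C]=1$ when $C\subseteq T$. Hence (4) equals $Q[D]$ up to a function of $X$, and Lemma A.1 completes the argument.

From now on, let $\mathcal G$ be s-simple. By Lemma A.2, it suffices to construct two positive models that agree on $\mathcal A$ and differ in $P^s[D]$.

**Necessity of (a).** Use the kernels of Lemma A.3 on $T$, and make all other variables independent and uniform. Then $Q_2[A]/Q_1[A]=\rho_A$ for every set $A$. By (2), the models agree on $\mathcal A$, and they differ in $P^s[D]$ if (a) fails.

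**Necessity of (b).** Suppose (b) fails for $C$. We give each L-Hedge a small parity perturbation, in the spirit of [SP06, Eva18]. We then weight these perturbations so that they cancel in every experiment.

*Step 1: the weights.* Let $\mathcal H$ consist of $C$ and all its L-Hedges in $\mathcal G$. This family is closed under unions: all members contain $C$, and the directed paths required by Definition 4.4 persist in a union.

Set $\lambda_C=1$. For the other members, in order of size, set

$$\lambda_H=-\sum_{H'\in\mathcal H,\ H'\subsetneq H}\lambda_{H'}.$$

Write $\Lambda(A)=\sum_{H\in\mathcal H,\,H\subseteq A}\lambda_H$. We claim that

$$\Lambda(A)=0\quad\text{for all }A\in\mathcal A,\qquad\Lambda(D)=1.\tag{5}$$

If $C\not\subseteq A$, the sum is empty. Otherwise, the members of $\mathcal H$ inside $A$ have a largest element. It differs from $C$ because (b) fails, so the sum vanishes by the recursion. Finally, $C$ is a c-component of $D$, so it is the only member inside $D$.

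*Step 2: the base kernels.* All members of $\mathcal H$ lie in one c-component $\Gamma$ of $\mathcal G$, which contains at most one vertex of $T$.

If $\Gamma$ contains a vertex of $L\setminus C$, call it $z$ and use the kernels $\theta^i_v$ of Lemma A.3 on $T$. Otherwise, use uniform kernels on $T$ in both models, and omit all references to $z$ below. Use uniform kernels on $V_{\rm ns}$ in either case. Thus $\theta^i_v=1/2$ for every $v\in\Gamma\setminus\{z\}$.

Let $\mu_i$ be the mean of $\sigma_z$ under $\theta^i_z$, as a function of the parents of $z$. By Lemma A.3, $\mu_1\ne\mu_2$ everywhere. Put

$$g_i=\frac{\sigma_z-\mu_i}{\mu_1-\mu_2}.$$

Then $g_i$ has mean zero under $\theta^i_z$, and $g_2-g_1=1$.

*Step 3: the perturbations.* For each $H\in\mathcal H$, choose a bidirected spanning tree of $H$. Place an independent uniform exogenous sign $U_{H,e}$ on each tree edge $e$.

Every $p\in H\setminus(C\cup\{z\})$ lies outside $C\cup L$. By Definition 4.4, it has a child $\nu_H(p)\in H$. This child is not $z$, since otherwise $p$ would be a second vertex of $T$ in $\Gamma$.

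Choose constants $c_{H,v}$, for $v\in H$, with absolute value $|\eta\lambda_H|^{1/|H|}$ and product $\eta\lambda_H$. Define

$$\phi^i_{H,v}=c_{H,v}\prod_{e\ni v}U_{H,e}\cdot\begin{cases}g_i,&v=z,\\[2pt] \sigma_v\prod_{p:\,\nu_H(p)=v}\sigma_p,&v\ne z.\end{cases}$$

Let $\mathcal H_2=\mathcal H$. Let $\mathcal H_1$ consist of the members containing $z$, so that it is empty if there is no $z$. In model $i$, give $v$ the kernel

$$\theta^i_v\Big(1+\sum_{H\in\mathcal H_i,\ H\ni v}\phi^i_{H,v}\Big).$$

Each $\phi^i_{H,v}$ has mean zero under $\theta^i_v$. Apart from $\sigma_v$, it uses only parents of $v$ and exogenous variables on bidirected edges at $v$. For small $\eta>0$, these kernels therefore define positive models compatible with $\mathcal G$.

*Step 4: the factors.* The factor $Q_i[A]$ is the expectation, over the signs, of the product of the kernels in $A$. In a term of the expanded product, each vertex chooses either 1 or one set $H$. Let $J_H$ be the set of vertices choosing $H$.

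The expectation vanishes unless every tree edge of $H$ has both or neither of its ends in $J_H$. Hence $J_H$ must be $\emptyset$ or $H$. The sets $J_H$ are disjoint and all members of $\mathcal H$ contain $C$, so at most one is nonempty.

In the term belonging to $H$, each $\sigma_p$ with $p\in H\setminus(C\cup\{z\})$ occurs twice and cancels. With $\chi=\prod_{v\in C}\sigma_v$, we obtain

$$Q_i[A]=\Big(\prod_{v\in A}\theta^i_v\Big)\Big(1+\eta\chi\sum_{H\in\mathcal H_i,\ H\subseteq A}\lambda_H\,g_{i,H}\Big),$$

where $g_{i,H}=g_i$ if $z\in H$, and $g_{i,H}=1$ otherwise.

Since $C\not\subseteq T$, no member of $\mathcal H$ lies in $T$. Thus $Q_i[A\cap T]=\prod_{v\in A\cap T}\theta^i_v$. Using $g_2-g_1=1$, we get the exact identity

$$R_2[A]-R_1[A]=2^{-|A\setminus T|}\,\eta\,\chi\,\Lambda(A).$$

For $A\in\mathcal A$, equation (5) shows that $Q_2[A]/Q_1[A]$ equals $\rho_A$, or 1 if there is no $z$. By (2), the models agree on $\mathcal A$. Equation (5) also gives $R_1[D]\ne R_2[D]$, so by (1) they differ in $P^s[D]$. ∎

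### Proof of Corollary 5.2

First, $L=T$, by induction in reverse topological order. If no child of $u$ is resolved, then $\mathcal W_u$ is spanned by $b_u(V\cup\{S\})$. This vector is not a multiple of $e_u$, because $u$ has a child in $T$.

Both conditions being compared imply (3). For (a) and (b), this follows from Theorems 5.1 and 3.1. We may therefore assume (3).

*Claim: there is no edge $u\to t$ or $u\leftrightarrow t$ with $u\in D$ and $t\in T\setminus D$.*

Such a vertex $t$ lies outside $D^+$, so a directed path from $t$ to $S$ meets $X$. Let $x\in X_{\rm as}$ be its first vertex in $X$. Walk backwards from $x$ to $t$, and then to $u$.

If $u\in E$, continue along a directed path in $D$ to $Y$. Otherwise $u\in F$, and we follow a directed path in $D$ to $S$. From $S$, go backwards to the common vertex or bidirected edge of Lemma A.1, and then forwards to $Y$.

This walk has an arrowhead at $x$ and meets $X$ nowhere else. Its colliders are exactly its occurrences of $S$. It is therefore m-connecting, which contradicts (3) and proves the claim.

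By the claim, every c-component of $T$ that contains a vertex of $D$, or a child of one, lies in $D$. Hence $b_u(D)=b_u(V\cup\{S\})$ for $u\in D\cap V_{\rm as}$, and (a) holds.

Next, $D\setminus T=\mathrm{Anc}_{V_{\rm ns}\setminus X}(Y_{\rm ns})$. By the claim, each c-component $C\not\subseteq T$ of $D$ is also a c-component of $D\cup T$. The sets $C\setminus T$ are therefore the s-components of $D\setminus T$.

If $H$ is an L-Hedge for $C$, then $H\not\subseteq D\cup T$. So $H\setminus T$ strictly contains $C\setminus T$, and it is an s-Hedge for that set. Conversely, if $H'$ is an s-Hedge for $C\setminus T$, the c-component of $H'\cup T$ containing $H'$ is an L-Hedge for $C$. Thus (b) is the s-Hedge condition. Completeness on s-simple graphs follows from Theorem 5.1. ∎

### Proof of Theorem 5.3

Condition (b) always holds, because c-components are singletons and no experiment intervenes on $V_{\rm ns}$.

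Fix $u\in V_{\rm as}$. Let $\mathcal E_u$ be the span of $b_u(A)$ over all sets $A$ containing $u$ and $S$. Its dimension is at most $d+1$. It contains $b_u(D)$ for every query with $u\in D$, since $S\in D$ whenever $D$ contains a parent of $S$. It therefore suffices that the sampled signatures span $\mathcal E_u$.

Suppose they do not yet span it, and choose a nonzero linear functional on $\mathcal E_u$ that vanishes on them. The next experiment leaves $u$ free with probability $1/2$. Given this, the value of the functional at its signature is an affine function of independent fair bits, and is not identically zero. It is thus nonzero with probability at least $1/2$.

Each experiment therefore raises the rank with conditional probability at least $1/4$, until the rank is full. By the Chernoff bound, failure at $u$ has probability at most

$$P\big(\mathrm{Bin}(m,1/4)\le m/8\big)\le e^{-m/32}\le\delta/n.$$

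A union bound proves the first claim.

For the lower bounds, note that a parent $u$ of $S$ is never resolved. Indeed, every vector of $\mathcal W_u$ has equal coordinates at $u$ and $S$.

In the graph $Z\to X_i\to S$ with $1\le i\le d$, it follows that $\dim\mathcal W_Z\le m$. Identifying the effects on $Z$ of all subsets of the $X_i$ requires dimension $d+1$, by (a).

Next, take $k\ge2$ parents $X_1,\dots,X_k$ of $S$. For each pair, add a root $Z_{ij}$ with children $X_i$ and $X_j$. If $m<\log_2k$, then some $X_i$ and $X_j$ are intervened on in exactly the same experiments. Their coordinates agree throughout $\mathcal W_{Z_{ij}}$, so (a) fails for $P^s_{X_i}(Z_{ij})$. Here $d=2$ and $n=k(k+1)/2\le k^2$. ∎

## C Proofs for Section 6

### Proof of Theorem 6.1

Take the graph of Example 1 with $k+1$ treatments. Use the observational distribution and the $k+1$ experiments that assign all treatments but one. The signatures at $Z$ satisfy

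$$\sum_i(e_Z+e_{X_i})-\Big(e_Z+\sum_ie_{X_i}\Big)=k\,e_Z.$$

For the effect of all treatments on $Y$, we have $D=\{Z,Y\}$. This effect is s-gID by Theorem 5.1.

Let $\alpha=2^{1/k}$, $\pi(0)=2-\alpha$, and $\pi(1)=\alpha-1$. With all variables in $\{0,1\}$, define

$$P(z)=\frac{\alpha^z}{1+\alpha},\qquad P(x_i\mid z)=\pi(x_i)\Big(\frac{2^{x_i}}{\alpha}\Big)^z,\qquad P(S=1\mid x)=\frac{c}{\prod_i\pi(x_i)},$$

where $c>0$ is small. The middle kernel is normalized because $\pi(0)+\pi(1)=1$ and $\pi(0)+2\pi(1)=\alpha$. Let $P(Y=1\mid z,x)=(1+z)/3$.

If $j$ treatments are free, the selected distribution is proportional to

$$\alpha^{(1-j)z}\,P(y\mid z)\prod_{i\text{ free}}2^{zx_i}.$$

These weights are rational for $j=1$ and $j=k+1$, so the data are rational. The effect is

$$P^s_x(Y=1)=\frac{1+2\alpha}{3(1+\alpha)},$$

which generates $\mathbb Q(\alpha)$. ∎

### Proof of Theorem 6.2

The design reduces identification to matrix scaling [Sin67]. The algebraic degree of such scalings is studied in [RW24].

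**Part 1.** Write $z=(z_1,z_2)$. The effect equals $\sum_zP(z)P^s(y\mid z,x)$, so it suffices to identify $P(z)$. The experiment on $\{Z_2,X_1\}$ gives a distribution proportional to

$$P(z_1)\,P(x_2\mid z_2)\,P(S=1\mid x)\,P(y\mid z,x).\tag{6}$$

Its $Z_1$-marginal is $P(z_1)$. By symmetry, $P(z_2)$ is also identified.

Suppose two models agree on the data. Fixing $x$ in the observational distribution shows that $P_2(z)/P_1(z)=r_1(z_1)r_2(z_2)$ for positive functions $r_1,r_2$. Since both pairs of marginals agree,

$$\sum_z\big(P_2(z)-P_1(z)\big)\log\frac{P_2(z)}{P_1(z)}=0.$$

Every summand is nonnegative, so $P_1(z)=P_2(z)$ for all $z$.

**Part 2.** The uniform model gives the field $\mathbb Q$. Otherwise, write the field as $\mathbb Q(\alpha)\subset\mathbb R$, with degree $k\ge2$. Replacing $\alpha$ by $1/(\alpha-r)$, for a rational $r$ just below it, makes $\alpha$ the largest of its conjugates.

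Let $h$ be its monic minimal polynomial, with roots $\alpha_1<\dots<\alpha_k=\alpha$. Choose rationals with

$$s_1<\alpha_1<s_2<\dots<\alpha_{k-1}<s_k<s<\alpha.$$

Partial fractions give

$$\frac{h(t)}{\prod_j(t-s_j)}=1-\sum_j\frac{c_j}{t-s_j},\qquad c_j=-\frac{h(s_j)}{\prod_{l\ne j}(s_j-s_l)}.$$

Here $h(s_j)$ has sign $(-1)^{k-j+1}$, and the product below it has sign $(-1)^{k-j}$. Thus each $c_j$ is a positive rational. Setting $t=\alpha$ gives $\sum_jc_j/(\alpha-s_j)=1$.

Let $\gamma=\big(\sum_jc_j/(s-s_j)\big)^{-1}$. On $\{0,1\}\times\{1,\dots,k\}$, define the distribution of $(Z_1,Z_2)$ by

$$P(0,j)=\frac{\gamma c_j}{\alpha-s_j},\qquad P(1,j)=P(0,j)\,\frac{\alpha-s}{s-s_j}.$$

The latent variable on $Z_1\leftrightarrow Z_2$ can generate any such joint distribution. Its marginals are rational:

$$P(Z_1=0)=\gamma,\qquad P(Z_2=j)=\frac{\gamma c_j}{s-s_j}.$$

Moreover, $P(z)=K(z)f_1(z_1)f_2(z_2)$, where $K$ is rational, $f_1(z_1)=(\alpha-s)^{z_1}$, and $f_2(j)=1/(\alpha-s_j)$.

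Give $X_i$ the same domain as $Z_i$, and put $q(a,b)=\mathbf 1[a=b]+\varepsilon$. For a small rational $\varepsilon>0$, the linear system $\sum_aq(a,b)w_i(a)=f_i(b)$ has a positive solution $w_i$, by continuity from $\varepsilon=0$. With $c>0$ small, define

$$P(x_i\mid z_i)=\frac{q(x_i,z_i)\,w_i(x_i)}{f_i(z_i)},\qquad P(S=1\mid x)=\frac{c}{w_1(x_1)w_2(x_2)}.$$

Let $P(Y=1\mid z,x)$ be $2/3$ at $z=(0,1)$, and $1/3$ elsewhere.

The observational data are proportional to $K(z)\,q(x_1,z_1)\,q(x_2,z_2)\,P(y\mid z)$. The distribution (6) is proportional to $P(z_1)\,q(x_2,z_2)\,P(y\mid z)$, and the remaining experiment is symmetric. All the data are therefore rational. The effect is

$$P^s_x(Y=1)=\frac13\Big(1+\frac{\gamma c_1}{\alpha-s_1}\Big),$$

which generates $\mathbb Q(\alpha)$.

**Part 3.** Take $h(t)=t^5-10t^3+9t-1$. Its signs alternate at $-3,-2,-1,\frac12,1,4$, so it has five real roots. Modulo 5 it is the irreducible Artin–Schreier polynomial $t^5-t-1$. Modulo 2 it factors into irreducibles as $(t^2+t+1)(t^3+t^2+1)$.

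By Dedekind's theorem, its Galois group contains a 5-cycle and an element of cycle type $(2,3)$, whose cube is a transposition. The group is therefore the full symmetric group on five letters. Hence no root of $h$ lies in a radical extension of $\mathbb Q$.

Part 2 gives a model on the stated domains whose data are rational and whose effect generates the field of such a root. A formula in radicals, evaluated at these data, would place that root in a radical extension of $\mathbb Q$. This is a contradiction. ∎
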